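\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\mb}{\mathsf{B}}
\newcommand{\ms}{\mathsf{S}}
\newcommand{\mw}{\mathsf{W}}
\newcommand{\mi}{\mathsf{I}}
\newcommand{\bt}{\bar\theta}
\newcommand{\bu}{\bar u}
\newcommand{\bz}{\bar z}
\renewcommand\labelitemi{--}

\title{An Elementary Convergence Proof\\ for the Inertial Newton Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Castera, Bolte, F\'evotte and Pauwels for the inertial Newton algorithm INNA. For a finite sum of tame locally Lipschitz functions and non-summable step-sizes in $o(1/\log k)$, the theorem states that, almost surely, bounded iterates accumulate only at $D$-critical points and their loss values converge. Our argument works directly on the iterates. It uses no differential inclusion, no stratification, no non-smooth chain rule and no compactness in function spaces. Its main step is a quadratic inequality for the speed at which the iterates leave an accumulation point. The geometric ingredients are derived from definable choice and the monotonicity theorem, and the only probabilistic estimate is Hoeffding's inequality for independent variables.
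\end{abstract}

\section{Introduction}

Does one need a continuous-time model to understand why an inertial algorithm converges on a non-smooth loss? We study this question for the algorithm INNA of \citet{castera2021}, whose main theorem covers the mini-batch training of deep networks with non-smooth activations. Let us first recall how theorems of this kind are proved.

The original proof follows the approach of \citet{benaim2005} and \citet{davis2020}, and draws on two theories:
\begin{itemize}
\item Stratification theory gives the projection formula of \citet{bolte2007}. This yields a chain rule along absolutely continuous curves, and from it a Sard theorem and the decrease of an energy along the solutions of a differential inclusion.
\item Stochastic approximation theory shows that the interpolated iterates approach these solutions, that their limit set is internally chain transitive, and that such a set consists of steady states.
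\end{itemize}
Later work has widened the scope of this scheme with conservative fields \citep{bolte2021}, closed measures \citep{bolte2024} and analyses of other momentum methods \citep{ruszczynski2020,le2023,xiao2023}. Chain transitivity can be replaced by a direct non-escape argument \citep{duchi2018,davis2020}. All these variants keep the limiting dynamics and the chain rule. The recent analysis of the subgradient method by \citet{chzhen2026} is discrete and gives rates, but it requires Lipschitz stratifications.

The work closest to ours is older. \citet{nurminski1979} studied non-monotone methods by combining a local descent property with a level-crossing argument. \citet{norkin1980} introduced the functions that satisfy, at every point $\bt$,
\begin{equation}\label{eq:intro}
F(\theta)-F(\bt)=\langle v,\theta-\bt\rangle+o(\|\theta-\bt\|),\qquad\text{for $v$ a subgradient at $\theta$},
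\end{equation}
a property akin to the semismoothness of \citet{mifflin1977}. Together, these two ideas give discrete convergence proofs for subgradient methods and for variants with averaged directions \citep{mikhalevich1987,ermoliev1998}. We borrow both, along with the fact that tame functions satisfy \eqref{eq:intro} \citep{bolte2009}. In the results of this school that we know, the search direction is asymptotically an average of nearby subgradients, and the loss itself decreases locally. The inertia of INNA does not fade with the step-size, and the loss may increase.

Our contribution is a local argument that copes with this inertia. Suppose that the iterates pass near a point, with inertial term $\bu$, and that their energy does not drop afterwards. Let $\sigma$ be the best bound on the speed at which they leave that point. Expanding the squared distance with \eqref{eq:intro} produces a new bound on the speed. It cannot be better than $\sigma$, and this reads
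\[
\alpha\beta\,\sigma^2+(\sigma-\|\bu\|)^2\le 0,
\]
where $\alpha,\beta>0$ are the hyper-parameters. Thus $\sigma=0$ and $\bu=0$, which forces the point to be $D$-critical. Formula \eqref{eq:intro} settles the two remaining issues as well. It gives the Sard theorem in a few lines. It also replaces subgradients, which may jump, by function values, which vary slowly, so that we only need to know how often each sample is drawn.

Section~\ref{sec:setting} presents the algorithm and the textbook facts that we use. Section~\ref{sec:conv} contains the theorem and its complete proof.

\section{INNA and Tame Loss Functions}\label{sec:setting}

\subsection{Loss Functions and $D$-critical Points}

We equip $\R^P$ with the Euclidean norm. Let $F\colon\R^P\to\R$ be locally Lipschitz continuous. Its Clarke subdifferential $\partial F(\theta)$ is the convex hull of all limits of gradients $\nabla F(\theta^j)$, where $\theta^j\to\theta$ and $F$ is differentiable at each $\theta^j$. This set is nonempty, convex and compact. The map $\partial F$ is bounded on bounded sets, and it is upper semicontinuous: $\sup_{v\in\partial F(\theta)}\operatorname{dist}(v,\partial F(\bt))\to0$ as $\theta\to\bt$ \citep[Sections 2.1 and 2.5]{clarke1990}.

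Given locally Lipschitz continuous functions $\J_1,\ldots,\J_N\colon\R^P\to\R$, set
\[
\J=\sum_{n=1}^N\J_n,\qquad D\J=\sum_{n=1}^N\partial\J_n,\qquad \ms=\{\theta\in\R^P\mid 0\in D\J(\theta)\}.
\]
Following \citet{castera2021}, we call the points of $\ms$ \emph{$D$-critical}.

\subsection{Tameness in Three Facts}

An o-minimal structure consists of a Boolean algebra of subsets of $\R^q$ for each $q\ge1$. The family must contain the real algebraic sets and be stable under Cartesian products and coordinate projections, and its subsets of $\R$ must be exactly the finite unions of points and intervals. One such structure is fixed throughout. Its members are called \emph{tame}, as are the maps whose graph is tame. We use only the following facts \citep[Appendix A, 4.1 and 4.5]{dries1996}.
\begin{enumerate}
\item[(T1)] (Formulas) A set described by a first-order formula involving tame sets and maps is tame. In particular, the gradient of a tame function is tame on the set where it exists, and $\ms$ is tame when the $\J_n$ are.
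\item[(T2)] (Monotonicity) Let $\varphi$ be a tame real function on an open interval. After finitely many points are removed, $\varphi$ is $C^1$ and monotone on each remaining interval.
\item[(T3)] (Choice) Let $\mathsf A\subset\R^P$ and $g\colon\mathsf A\to\R$ be tame. There is a tame map $c\colon g(\mathsf A)\to\mathsf A$ such that $g(c(t))=t$ for all $t\in g(\mathsf A)$.
\end{enumerate}

\subsection{The Algorithm}

Fix $\alpha,\beta>0$, step-sizes $(\gamma_k)_{k\in\N}$ and mini-batches $(\mb_k)_{k\in\N}$ of indices from $\{1,\ldots,N\}$. Let $b_{k,n}$ be the number of occurrences of $n$ in $\mb_k$, which is $0$ or $1$ when $\mb_k$ is a set. For $z=(\theta,\psi)\in\R^P\times\R^P$, define the inertial term
\[
u(z)=\Big(\alpha-\frac1\beta\Big)\theta+\frac1\beta\psi .
\]
With $z_k=(\theta_k,\psi_k)$ and $u_k=u(z_k)$, INNA is the recursion
\begin{equation}\label{eq:inna}
\begin{cases}
v_k=\sum_{n=1}^N b_{k,n}v_{k,n},\quad\text{with } v_{k,n}\in\partial\J_n(\theta_k),\\
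\theta_{k+1}=\theta_k-\gamma_k(u_k+\beta v_k),\\
\psi_{k+1}=\psi_k-\gamma_k u_k.
\end{cases}
\end{equation}

\section{Convergence of INNA}\label{sec:conv}

\subsection{Main Result: Bounded Runs Accumulate at $D$-critical Points}

\begin{assumption}[Mini-batches and step-sizes]\label{ass}
The mini-batches are independent, their size is at most some number $B$, and $p=\mathbb E[b_{k,n}]$ is positive and depends on neither $k$ nor $n$. The step-sizes are positive numbers with $\sum_k\gamma_k=+\infty$ and $\gamma_k=o(1/\log k)$.
\end{assumption}

This covers independent uniform sampling in each of its usual forms: among all nonempty subsets, among the subsets of a given size, or by $B$ draws of an index with replacement.

\begin{theorem}[\citealp{castera2021}]\label{th:main}
Let $\J_1,\ldots,\J_N$ be tame and locally Lipschitz continuous, and let Assumption~\ref{ass} hold. Then, almost surely, every bounded sequence $(\theta_k,\psi_k)_{k\in\N}$ satisfying \eqref{eq:inna} has the following properties: each accumulation point $\bt$ of $(\theta_k)_{k\in\N}$ satisfies $0\in D\J(\bt)$, and $(\J(\theta_k))_{k\in\N}$ converges.
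\end{theorem}

\subsection{Comments on Theorem~\ref{th:main} and its Proof}

\begin{itemize}
\item On the strength of the statement. The original theorem fixes an initialization and assumes an almost sure bound on the iterates, so it is contained in Theorem~\ref{th:main}. Here the exceptional event depends only on the mini-batches and the step-sizes. The subgradients may be selected in any way, even with knowledge of future mini-batches.

\item On what is quoted. Besides Section~\ref{sec:setting}, we take for granted only Hoeffding's inequality and the Borel--Cantelli lemma. No result of \citet{castera2021} is used, and both \eqref{eq:intro} and the Sard theorem are proved below.

\item On what is new. The energy \eqref{eq:energy} is, up to normalization, that of \citet{alvarez2002} and \citet{castera2021}. The statements of Lemmas~\ref{lem:semi}--\ref{lem:sampling} are known. The new step is Lemma~\ref{lem:key}. It takes the place of the chain rule, the continuous-time Lyapunov analysis and the approximation theorem for differential inclusions.
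\end{itemize}

\subsection{Preliminary Results}

The first lemma is due to \citet{bolte2009}. The proof is the usual argument along a tame curve, as in \citet[Theorem 3.2]{davis2022}. We run it on points of differentiability only, so that ordinary calculus suffices.

\begin{lemma}[Semismoothness]\label{lem:semi}
Let $F\colon\R^P\to\R$ be tame and locally Lipschitz continuous, let $\bt\in\R^P$ and $\varepsilon>0$. For all $\theta$ close enough to $\bt$ and all $v\in\partial F(\theta)$,
\begin{equation}\label{eq:semi}
|F(\theta)-F(\bt)-\langle v,\theta-\bt\rangle|\le\varepsilon\|\theta-\bt\|.
\end{equation}
\end{lemma}

\begin{proof}
Consider first a tame function $\varphi\colon(0,r)\to\R$ with $\varphi(t)=O(t)$ as $t\downarrow0$. By (T2), applied to $\varphi$ and then to $\varphi'$, the derivative has a limit in $[-\infty,+\infty]$ at $0$. By l'H\^opital's rule $\varphi(t)/t$ has the same limit, which is therefore finite. Hence
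\begin{equation}\label{eq:onevar}
\varphi(t)=t\varphi'(t)+o(t).
\end{equation}

We may assume that $\bt=0$ and $F(0)=0$. Let $\mathsf A$ be the tame set of points $\theta$ at which $F$ is differentiable and \eqref{eq:semi} fails for $v=\nabla F(\theta)$. Since \eqref{eq:semi} is preserved by limits and by convex combinations in $v$, it is enough to show that $\mathsf A$ misses an open ball around $0$. If it does not, then, as $0\notin\mathsf A$, the tame set $\{\|\theta\|\mid\theta\in\mathsf A\}$ contains an interval $(0,r)$. By (T3) there is a tame curve $c\colon(0,r)\to\mathsf A$ with $\|c(t)\|=t$. Apply \eqref{eq:onevar} to $F\circ c$ and to the coordinates of $c$. As $\nabla F(c(t))$ exists and is bounded, we get
\[
F(c(t))=\langle\nabla F(c(t)),t\,c'(t)\rangle+o(t)=\langle\nabla F(c(t)),c(t)\rangle+o(t).
\]
For small $t$ this contradicts $c(t)\in\mathsf A$.
\end{proof}

The Sard theorem of \citet{castera2021} follows at once.

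\begin{lemma}[$D$-critical values]\label{lem:sard}
If the $\J_n$ are tame and locally Lipschitz continuous, then $\J(\ms)$ is finite.
\end{lemma}

\begin{proof}
Otherwise the tame set $\J(\ms)$ contains an open interval. On this interval (T3) gives a tame curve $c$ in $\ms$ with $\J(c(t))=t$, and by (T2) it is differentiable at some point $s$. Sum \eqref{eq:semi} over $F=\J_1,\ldots,\J_N$, with $\bt=c(s)$, $\theta=c(t)$ and subgradients at $c(t)$ that add up to zero. As $t\to s$ we obtain
\[
|t-s|=|\J(c(t))-\J(c(s))|=o(\|c(t)-c(s)\|)=o(|t-s|),
\]
which is absurd.
\end{proof}

We turn to the mini-batches. Put $t_k=\sum_{i<k}\gamma_i$, and for $T>0$ define the finite \emph{window}
\[
\mw(k,T)=\{i\ge k\mid t_i-t_k\le T\}.
\]
The next lemma is a special case of the classical estimate behind the condition $\gamma_k=o(1/\log k)$, see \citet{benaim2005}.

\begin{lemma}[Each sample is drawn with frequency $p$]\label{lem:sampling}
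Under Assumption~\ref{ass}, almost surely,
\[
\rho_k:=\sup_{i\ge k}\gamma_i+\max_{1\le n\le N}\ \max_{m\in\mw(k,1)}\Big|\sum_{i=k}^{m-1}\gamma_i(b_{i,n}-p)\Big|\ \xrightarrow[k\to\infty]{}\ 0.
\]
\end{lemma}

\begin{proof}
Take finitely many independent centered variables, with values in intervals of lengths $L_i$. The probability that one of their successive partial sums exceeds $\varepsilon$ in absolute value is at most $2\exp(-2\varepsilon^2/\sum_iL_i^2)$ \citep[Theorem 2 and (2.17)]{hoeffding1963}. Fix $n$ and apply this to $\gamma_i(b_{i,n}-p)$ for $k\le i<\max\mw(k,1)$. Here $L_i=B\gamma_i$, so $\sum_iL_i^2\le B^2\sup_{i\ge k}\gamma_i=o(1/\log k)$. For each $\varepsilon>0$ the probability is thus at most $2k^{-2}$ for large $k$, and the Borel--Cantelli lemma concludes.
\end{proof}

\subsection{Proof of Convergence}

The rest of the argument is deterministic. We fix mini-batches for which $\rho_k\to0$, and a bounded sequence $(z_k)_{k\in\N}$ satisfying \eqref{eq:inna}. Define the energy
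\begin{equation}\label{eq:energy}
E(z)=\lambda\beta p\,\J(\theta)+\frac\beta2\|u(z)\|^2,\qquad\text{where }\lambda=1+\alpha\beta .
\end{equation}
The sequences $(u_k)$ and $(v_k)$ are bounded, and $E$ is Lipschitz continuous on bounded sets. Hence there is $C>0$ such that, for all $k$,
\begin{equation}\label{eq:steps}
\|z_{k+1}-z_k\|\le C\gamma_k,\qquad |E(z_{k+1})-E(z_k)|\le C\gamma_k.
\end{equation}
We write $x_+=\max(x,0)$.

\begin{lemma}[A point where the energy does not drop is critical]\label{lem:key}
Let $T_0>0$ and let $\mi\subset\N$ be infinite. Suppose that, as $k\to\infty$ in $\mi$,
\[
z_k\to\bz=(\bt,\bar\psi)\qquad\text{and}\qquad \eta_k:=\max_{i\in\mw(k,T_0)}\big(E(\bz)-E(z_i)\big)_+\to0 .
\]
Then $u(\bz)=0$ and $0\in D\J(\bt)$.
\end{lemma}

\begin{proof}
We use windows that shrink, but much more slowly than the errors. For $k\in\mi$ set
\[
T=\big(\rho_k+\eta_k+\|z_k-\bz\|\big)^{1/3}>0,\qquad \mw=\mw(k,T),\qquad \ell=\max\mw,
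\]
and write
\[
\bu=u(\bz),\qquad y_i=\theta_i-\bt,\qquad \tau_i=t_i-t_k .
\]
The dependence on $k$ is left implicit. \emph{All symbols $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$ in $\mi$ and are uniform over the indices $i,m\in\mw$.} Since $T\to0$, we may assume that $T\le\min(1,T_0)$. The quantities $\rho_k$, $\eta_k$, $\|z_k-\bz\|$ and $\gamma_i$ are all at most $T^3$. In particular $\tau_\ell=T+o(T)$, and \eqref{eq:steps} gives
\begin{equation}\label{eq:apriori}
\|z_i-\bz\|\le C\tau_i+o(T),\qquad\text{hence}\qquad y_i=O(T),\quad u_i=\bu+O(T).
\end{equation}
We will express both the distance to $\bt$ and the energy in terms of
\[
h_i=\langle\bu,y_i\rangle+\beta p\big(\J(\theta_i)-\J(\bt)\big).
\]

\emph{Step 1: the distance.} Let $\Delta_{i,n}=\J_n(\theta_i)-\J_n(\bt)$. Lemma~\ref{lem:semi} gives $\langle v_{i,n},y_i\rangle=\Delta_{i,n}+o(T)$, so
\begin{align*}
\|y_{i+1}\|^2-\|y_i\|^2&=-2\gamma_i\langle u_i+\beta v_i,y_i\rangle+O(\gamma_i^2)\\
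&=-2\gamma_i\Big(h_i+\beta\sum_{n=1}^N(b_{i,n}-p)\Delta_{i,n}+o(T)\Big).
\end{align*}
For each $n$, summation by parts and the Lipschitz continuity of $\J_n$ on bounded sets yield
\[
\Big|\sum_{i=k}^{m-1}\gamma_i(b_{i,n}-p)\Delta_{i,n}\Big|
\le\rho_k\Big(|\Delta_{m,n}|+\sum_{i=k}^{m-1}|\Delta_{i+1,n}-\Delta_{i,n}|\Big)=O(\rho_kT)=o(T^2).
\]
Summing over $k\le i<m$ and using $y_k=o(T)$, we obtain
\begin{equation}\label{eq:dist}
\|y_m\|^2=-2\sum_{i=k}^{m-1}\gamma_ih_i+o(T^2).
\end{equation}

\emph{Step 2: the energy.} The last line of \eqref{eq:inna} and \eqref{eq:apriori} give $\psi_i-\bar\psi=-\tau_i\bu+o(T)$. Therefore
\[
\beta(u_i-\bu)=(\alpha\beta-1)y_i+\psi_i-\bar\psi=(\lambda-2)y_i-\tau_i\bu+o(T).
\]
Since $\frac\beta2(\|u_i\|^2-\|\bu\|^2)=\langle\bu,\beta(u_i-\bu)\rangle+O(T^2)$, it follows that
\[
E(z_i)-E(\bz)=\lambda h_i-2\langle\bu,y_i\rangle-\tau_i\|\bu\|^2+o(T).
\]
The left-hand side is at least $-\eta_k$, and $\eta_k=o(T)$. By the Cauchy--Schwarz inequality,
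\begin{equation}\label{eq:h}
-\lambda h_i\le2\|\bu\|\,\|y_i\|-\tau_i\|\bu\|^2+o(T).
\end{equation}

\emph{Step 3: the speed.} Call a constant $s\ge0$ a \emph{speed bound} if $\|y_i\|\le s\tau_i+o(T)$, that is, if
\[
\frac1T\max_{i\in\mw}\big(\|y_i\|-s\tau_i\big)_+\to0 .
\]
By \eqref{eq:apriori}, $C$ is a speed bound. The displayed quantity is $1$-Lipschitz in $s$ because $\tau_i\le T$, so the infimum $\sigma$ of all speed bounds is itself a speed bound. Put $Q=2\sigma\|\bu\|-\|\bu\|^2$. Then \eqref{eq:h} gives $-\lambda h_i\le Q\tau_i+o(T)$. We insert this in \eqref{eq:dist} and use
\[
2\sum_{i=k}^{m-1}\gamma_i\tau_i=\tau_m^2-\sum_{i=k}^{m-1}\gamma_i^2=\tau_m^2+o(T^2)
\]
to get
\[
\lambda\|y_m\|^2\le Q\tau_m^2+o(T^2).
\]
The case $m=\ell$ shows that $Q\ge0$. Taking square roots, we see that $\sqrt{Q/\lambda}$ is a speed bound. By minimality $\lambda\sigma^2\le Q$, which is
\[
\alpha\beta\,\sigma^2+(\sigma-\|\bu\|)^2\le0 .
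\]
Hence $\sigma=0$ and $\bu=0$.

\emph{Step 4: criticality.} We now have $y_\ell=o(T)$ and $u_i=O(T)$, so \eqref{eq:inna} gives
\begin{equation}\label{eq:mean}
\beta\sum_{n=1}^N\sum_{i=k}^{\ell-1}\gamma_ib_{i,n}v_{i,n}=y_k-y_\ell-\sum_{i=k}^{\ell-1}\gamma_iu_i=o(T).
\end{equation}
For each $n$, the weights $\gamma_ib_{i,n}$, $k\le i<\ell$, add up to $p\tau_\ell+O(\rho_k)=pT+o(T)$. Let $g_n$ be the mean of the $v_{i,n}$ with these weights. The $g_n$ are bounded, so dividing \eqref{eq:mean} by $\beta pT$ gives $\sum_ng_n\to0$. Moreover $\operatorname{dist}(g_n,\partial\J_n(\bt))\to0$, because $\partial\J_n$ is upper semicontinuous and $\partial\J_n(\bt)$ is convex. Thus $0$ belongs to the compact set $D\J(\bt)$.
\end{proof}

We finish with a level-crossing argument in the manner of \citet{nurminski1979}; see also \citet[Section 3.3]{davis2020}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
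We first show that the bounded sequence $e_k=E(z_k)$ converges. If it does not, Lemma~\ref{lem:sard} allows us to choose levels $a,a'$ with
\[
\liminf_k e_k<a<a'<\limsup_k e_k\qquad\text{and}\qquad a\notin\lambda\beta p\,\J(\ms).
\]
For each large $m$ with $e_m>a'$, let $k$ be the last index before $m$ with $e_k<a$. These indices $k$ form an infinite set, and we extract from it an infinite subset $\mi$ along which $z_k$ tends to some $\bz=(\bt,\bar\psi)$. Since $e_k<a\le e_{k+1}$, \eqref{eq:steps} shows that $e_k\to a$ along $\mi$, so $E(\bz)=a$. It also shows that $t_m-t_k>T_0:=(a'-a)/C$. Hence $\mw(k,T_0)\subset\{k,\ldots,m\}$, and on this range $e_i\ge e_k$. Therefore $\eta_k\le a-e_k\to0$, and Lemma~\ref{lem:key} gives $u(\bz)=0$ and $\bt\in\ms$. Then $a=E(\bz)=\lambda\beta p\,\J(\bt)$, contrary to the choice of $a$.

Since $(e_k)$ converges, Lemma~\ref{lem:key} applies with $T_0=1$ to every convergent subsequence of $(z_k)$. As $(z_k)$ is bounded, it follows that every accumulation point of $(\theta_k)$ is $D$-critical and that $u_k\to0$. Finally, $\lambda\beta p\,\J(\theta_k)=e_k-\frac\beta2\|u_k\|^2$ converges.
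\end{proof}

\begin{remark}
The same proof handles two other models of noise.

(a) \citet{castera2021} note that their theorem extends to $v_k=w_k+\xi_k$, where $w_k\in D\J(\theta_k)$, the $\xi_k$ are uniformly bounded and centered given the past, and $\sup_k\|z_k\|\le M$ almost surely. To cover this case, take $b_{k,n}=p=1$ and add to $\rho_k$ the maxima over $m\in\mw(k,1)$ of $\|\sum_{i=k}^{m-1}\gamma_i\xi_i\|$ and $|\sum_{i=k}^{m-1}\gamma_i\langle\xi_i,\theta_i\rangle|$. The inequality quoted in Lemma~\ref{lem:sampling} also holds for martingale differences \citep[end of Section 2]{hoeffding1963}, so $\rho_k\to0$ almost surely. The only new terms in Lemma~\ref{lem:key} are $\sum_i\gamma_i\langle\xi_i,y_i\rangle$ in Step 1 and $\sum_i\gamma_i\xi_i$ in Step 4. Both are $O(\rho_k)=o(T^2)$.

(b) Suppose that the iterations are grouped into epochs of $q$ mini-batches, and that each epoch uses every sample exactly once. With $p=1/q$, any sum of consecutive terms $b_{i,n}-p$ lies in $[-2,2]$. For nonincreasing step-sizes, summation by parts then gives $\rho_k\le3\gamma_k$. The conclusion of Theorem~\ref{th:main} thus holds for every bounded run as soon as $\gamma_k\downarrow0$ and $\sum_k\gamma_k=+\infty$. This kind of sampling is studied for related methods by \citet{pauwels2021} and \citet{xiao2023}.
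\end{remark}

\section{Conclusion}

The convergence theorem for INNA can be proved on the iterates themselves, for all positive hyper-parameters and the full range of step-sizes. Tameness enters through one first-order expansion and the finiteness of the set of $D$-critical values, and randomness only through the frequency of each sample. The argument is qualitative. It does not address the rates that \citet{castera2021} establish separately for the continuous-time system.

\end{document}
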